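\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bA}{\bs A}\newcommand{\bB}{\bs B}\newcommand{\bC}{\bs C}
\newcommand{\bD}{\bs D}\newcommand{\bF}{\bs F}\newcommand{\bI}{\bs I}
\newcommand{\bK}{\bs K}\newcommand{\bP}{\bs P}\newcommand{\bQ}{\bs Q}
\newcommand{\bR}{\bs R}\newcommand{\bS}{\bs S}\newcommand{\bX}{\bs X}
\newcommand{\bY}{\bs Y}
\newcommand{\bx}{\bs x}\newcommand{\bu}{\bs u}\newcommand{\bv}{\bs v}
\newcommand{\bw}{\bs w}\newcommand{\br}{\bs r}\newcommand{\bz}{\bs z}
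\newcommand{\be}{\bs e}\newcommand{\bsc}{\bs s}
\newcommand{\bdel}{\bs\delta}\newcommand{\bsig}{\bs\sigma}

\title{When Constant Linear Gains Are Optimal for Fully Decentralized Memoryless Control of Symmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized controllers are usually designed and learned as constant linear gains, although nonlinear or time-varying laws can do much better when agents do not share information. We identify networks where this restriction loses nothing among memoryless laws. Each agent measures and actuates one coordinate of a linear system driven by isotropic white noise, through any measurable memoryless law of at most linear growth, and the agents minimize a common average quadratic cost. We first show that, if the state matrix is symmetric, constant linear gains are optimal among all time-invariant laws. Our main result also admits time-varying laws. It applies when, in addition, the state matrix is negative semidefinite with nonnegative couplings, the agents have equal cost weights, and the best constant gains lie within a factor of two of one another. The last condition holds on every vertex-transitive network, for any size and coupling strength. Finally, two examples show that constant gains can lose an arbitrarily large factor: to a time-invariant law on a nonsymmetric network, and to periodic gains on a symmetric network with couplings of mixed sign and unequal weights.
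\end{abstract}

\section{Introduction}

Devices in a power grid or another large network often have to act on their own measurements alone. Work on designing or learning their controllers commonly begins by giving each device a constant linear gain. With a single fully informed controller, linear quadratic (LQ) theory justifies this choice. With many controllers it does not. An agent's action changes what its neighbors observe, and \citet{witsenhausen1968} showed that nonlinear laws can then outperform all linear ones. His example has just two stages, and each of its control laws is memoryless. Time variation can help as well \citep{anderson1981}. A basic question is therefore whether there are coupled networks for which the usual choice is the right one.

Linear laws are known to be optimal when information is partially nested \citep{ho1972}. This fails when mutually coupled agents observe only their own states. Other positive results cover certain two-stage problems \citep{bansal1987}, and problems whose structure lets the agents match the centralized cost, such as mean-field sharing \citep{arabneydi2015} and substitutable actions \citep{asghari2015}. Recently, \citet{plank2026} proved that affine laws are optimal among memoryless local laws in an LQ problem where the agents interact through the cost but have decoupled dynamics, so that no agent affects what another one observes.

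A second line of work finds structure that makes the choice \emph{among linear controllers} tractable. Examples are quadratic invariance \citep{rotkowitz2006}, spatial invariance \citep{bamieh2002}, and symmetry \citep{dhingra2015,lidstrom2016}. For positive systems, the state is a convex function of time-varying diagonal gains \citep{colaneri2014}, and \citet{dhingra2016} showed that constant gains are optimal among gain schedules in a bilinear problem that penalizes the gains themselves. Our starting point is the work of \citet{jiang2023}, who proposed symmetry of the state matrix as an easily checked structure for fully decentralized learning. They let each agent select a constant gain on its own state and proved that the resulting game has a Nash equilibrium.

In this paper, we keep that network model and information pattern, let the agents cooperate, and remove the restriction to constant gains. The network is driven by isotropic white noise, and each agent may use any measurable memoryless law of at most linear growth. We prove three results.
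\begin{itemize}
\item For every symmetric state matrix and every positive definite quadratic cost, constant linear gains are optimal among time-invariant laws (Theorem~\ref{thm:static}).
\item For undirected diffusive networks with equal cost weights, they are optimal among \emph{all} such laws, nonlinear and time-varying, provided that the best constant gains are within a factor of two of one another (Theorem~\ref{thm:main}). This covers rings, tori, hypercubes, complete graphs, and all other vertex-transitive networks at any coupling strength. It also covers arbitrary graphs under an explicit bound on the weighted degrees.
\item Without symmetry, the first result can fail by an arbitrarily large factor. With symmetry alone, so can the second (Theorem~\ref{thm:gap}).
\end{itemize}
The second result is the main one. It solves a dynamic team problem with the memoryless, nonclassical type of information found in Witsenhausen's example. To our knowledge, it is the first exact solution of such a problem for a class of networks of arbitrary size and coupling strength in which agents share no information and cannot attain the centralized cost. We make no claim about controllers with memory.

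The key observation is that an agent's input depends on one coordinate only, so it is uncorrelated with the derivatives of the log-density of the state in all other coordinates. Under time-invariant laws, symmetry makes the stationary density explicit, and the projection argument behind the Cram\'er--Rao inequality completes the proof. Under time-varying laws the density is unknown. We then split the cost in two, bound one part using the signs of the couplings, and bound the other using entropy dissipation. Each bound contains a term that is linear in the mean slopes of the laws, and these two terms cancel at the best constant gains.

Section~\ref{sec:model} states the control problem. Section~\ref{sec:opt} proves the two optimality theorems, and Section~\ref{sec:gap} constructs the two examples. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Setup}\label{sec:model}

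A network of $n$ agents evolves according to
\begin{equation}\label{eq:sys}
\mathrm d\bx(t)=\bigl(\bA\bx(t)+\bu(t)\bigr)\dd t+\sqrt2\dd\bw(t),
\end{equation}
where $\bA=(a_{ij})\in\real^{n\times n}$, $\bw$ is a standard Brownian motion in $\real^n$, and $\bx(0)$ is a nondegenerate Gaussian vector independent of $\bw$.\footnote{Bold symbols are vectors and matrices, $\be_i$ is the $i$th coordinate vector, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced matrix norm.} The following assumption is in force everywhere except in Theorem~\ref{thm:gap}(i).

\begin{ass}[Symmetry]\label{ass:sym}
The matrix $\bA$ is symmetric.
\end{ass}

Agent $i$ sees only the time and the current value of its own state, and applies
\begin{equation}\label{eq:u}
u_i(t)=-v_i\bigl(t,x_i(t)\bigr).
\end{equation}
A \emph{strategy} $\bv=(v_1,\dots,v_n)$ is a family of Borel functions such that $|v_i(t,y)|/(1+|y|)$ is bounded on $[0,T]\times\real$ for every $T$. By Girsanov's theorem, the closed loop has a weak solution that is unique in law \citep[Section~5.3]{karatzas1991}. A strategy is \emph{time-invariant} if it does not depend on $t$. It consists of \emph{constant gains} if $v_i(t,y)=k_iy$, in which case we identify it with $\bK=\diag(k_1,\dots,k_n)$.

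Given $\bQ,\bR\succ0$, the agents jointly minimize
\begin{equation}\label{eq:cost}
J(\bv):=\limsup_{T\to\infty}\frac1T\int_0^Tc(t)\dd t,\qquad
c(t):=\E\bigl[\bx(t)^T\bQ\bx(t)+\bu(t)^T\bR\bu(t)\bigr].
\end{equation}

\begin{rem}[Relation to the gain selection game]
For constant gains, $\bQ=\bI$, and $\bR=\diag(\rho_1,\dots,\rho_n)$, the cost $J$ is twice the sum of the players' costs in \citet{jiang2023}. The factor two comes from the $\sqrt2$ in \eqref{eq:sys}. \hfill$\square$
\end{rem}

Choosing the best constant gains is a convex problem, as is known for symmetric systems \citep{dhingra2015}. We record the form that we need.

\begin{lem}[Best constant gains]\label{lem:lin}
There is a unique $\bK^*$ that minimizes $J$ over constant gains. With $\bX:=(\bK^*-\bA)^{-1}\succ0$ and $\bC:=\bQ+\bK^*\bR\bK^*$, its cost is $J^*=\tr(\bC\bX)$, and
\begin{equation}\label{eq:foc}
[\bX\bC\bX]_{ii}=2[\bR\bK^*\bX]_{ii},\qquad i=1,\dots,n.
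\end{equation}
\end{lem}
\begin{proof}
The cost is finite exactly when $\bS:=\bK-\bA\succ0$. The stationary covariance is then $\bS^{-1}$. Substituting $\bK=\bS+\bA$ gives
\[
J(\bK)=\tr\bigl((\bQ+\bK\bR\bK)\bS^{-1}\bigr)
=\tr\bigl((\bQ+\bA\bR\bA)\bS^{-1}\bigr)+\tr(\bR\bS)+2\tr(\bR\bA).
\]
The last expression is strictly convex in $\bS$, and both $\bS$ and $\bS^{-1}$ are bounded on its sublevel sets. Hence it has a unique minimizer over diagonal $\bK$. Differentiating the first expression in $k_i$ gives \eqref{eq:foc}.
\end{proof}

The next lemma lets us carry out computations with smooth laws.

\begin{lem}[Approximation of strategies]\label{lem:approx}
Fix $T$. Suppose that strategies $\bv^l$ satisfy a common linear growth bound on $[0,T]\times\real$ and converge there almost everywhere to a strategy $\bv$. Then the laws of the trajectories on $[0,T]$ converge in total variation. Moreover, $\E|\bx(T)|^2$ and $\int_0^T\varphi(t)c(t)\dd t$ converge, for every bounded measurable $\varphi$. The same holds for a deterministic initial state.
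\end{lem}
\begin{proof}
By Girsanov's theorem, the relative entropy of the law under $\bv$ with respect to the law under $\bv^l$ is $\frac14\E\int_0^T|\bv^l-\bv|^2\dd t$, evaluated along the closed loop of $\bv$. Since $\bx(t)$ has a density for $t>0$, this tends to zero by dominated convergence. Pinsker's inequality gives convergence in total variation. By Gr\"onwall's inequality, $\sup_{t\le T}|\bx(t)|$ is at most a constant independent of $l$ times $1+|\bx(0)|+\sup_{t\le T}|\bw(t)|$. The costs are therefore uniformly integrable. Together with the two convergences just shown, this proves the remaining claims.
\end{proof}

\section{Optimality of Constant Linear Gains}\label{sec:opt}

We compare $\bK^*$ first with time-invariant strategies and then with all strategies.

\subsection{Optimality among Time-Invariant Strategies}

Here symmetry is the only requirement. In particular, $\bA$ may be unstable, and $\bQ$ and $\bR$ may couple the agents.

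\begin{thm}[Time-invariant strategies]\label{thm:static}
Under Assumption~\ref{ass:sym}, every time-invariant strategy satisfies $J(\bv)\ge J^*$. Equality holds only if $v_i(y)=k_i^*y$ for every $i$ and almost every $y$.
\end{thm}

The proof rests on two lemmas. For a time-invariant strategy, the closed-loop drift is $-\nabla U$, where
\[
U(\bx):=-\tfrac12\bx^T\bA\bx+\sum_{i=1}^n\int_0^{x_i}v_i(y)\dd y .
\]

\begin{lem}[Stationary distribution]\label{lem:gibbs}
If $\bv$ is time-invariant and $J(\bv)<\infty$, then $e^{-U}$ is integrable. The probability density $\pi\propto e^{-U}$ satisfies
$J(\bv)\ge\E_\pi[\bx^T\bQ\bx+\bv^T\bR\bv]$.
\end{lem}
\begin{proof}
The transition semigroup $\mathcal P_t$ is self-adjoint on $L^2(\mu)$, where $\mathrm d\mu=e^{-U}\mathrm d\bx$. This is classical for smooth gradient drifts, and it extends to $\bv$ by mollification and Lemma~\ref{lem:approx}. The transition probabilities are equivalent to Lebesgue measure by Girsanov's theorem, so every invariant function in $L^2(\mu)$ is constant.

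By the spectral theorem, $\mathcal P_tf$ thus converges in $L^2(\mu)$ to $0$ if $\mu$ is infinite, and to $\E_\pi f$ if $\mu$ is finite. Since $\bx(0)$ has a density, $\E f(\bx(t))$ has the same limit for every bounded $f\in L^2(\mu)$. If $\mu$ were infinite, taking indicators of balls would give $c(t)\to\infty$. So $\mu$ is finite, and taking truncations of the running cost gives the inequality.
\end{proof}

\begin{lem}[Domination by constant gains]\label{lem:dom}
In the setting of Lemma~\ref{lem:gibbs}, let $\bsc:=\nabla U=\bv-\bA\bx$ and $k_i:=\E_\pi[v_is_i]$. Then $\bS:=\bK-\bA\succ0$ and, with $\br:=\bx-\bS^{-1}\bsc$,
\begin{equation}\label{eq:dom}
\E_\pi\begin{bmatrix}\bx\\ \bv\end{bmatrix}\begin{bmatrix}\bx\\ \bv\end{bmatrix}^T
=\begin{bmatrix}\bI\\ \bK\end{bmatrix}\bS^{-1}\begin{bmatrix}\bI\\ \bK\end{bmatrix}^T
+\begin{bmatrix}\bI\\ \bA\end{bmatrix}\E_\pi[\br\br^T]\begin{bmatrix}\bI\\ \bA\end{bmatrix}^T .
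\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:gibbs}, $\bx$, $\bv$, and $\bsc$ lie in $L^2(\pi)$, and $s_j\pi=-\partial_j\pi$. Integration by parts in $x_j$ gives $\E_\pi[\bsc\bx^T]=\bI$. It also gives $\E_\pi[s_jv_i]=0$ for $j\ne i$, because $v_i$ does not depend on $x_j$. There are no boundary terms, since on almost every line the functions involved are integrable and have integrable derivatives. Thus $\E_\pi[\bsc\bv^T]=\bK$, and
\[
\E_\pi[\bsc\bsc^T]=\E_\pi\bigl[\bsc(\bv-\bA\bx)^T\bigr]=\bK-\bA=\bS .
\]
This matrix is positive definite, because $\E_\pi[\bsc\bx^T]=\bI$ excludes any linear dependence among the entries of $\bsc$. It follows that $\E_\pi[\br\bsc^T]=0$. Finally, $\bx=\bS^{-1}\bsc+\br$ and $\bv=\bsc+\bA\bx=\bK\bS^{-1}\bsc+\bA\br$. Taking second moments gives \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
We may assume $J(\bv)<\infty$. Lemmas~\ref{lem:gibbs} and~\ref{lem:dom} give
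\[
J(\bv)\ge J(\bK)+\E_\pi\bigl[\br^T(\bQ+\bA\bR\bA)\br\bigr]\ge J^* .
\]
Equality forces $\bK=\bK^*$ and $\br=0$ almost everywhere. The latter means $\bsc=\bS\bx$, that is, $\bv=\bK\bx$.
\end{proof}

\begin{rem}[No agent loses]
For Lipschitz laws, $k_i=\E_\pi[v_i'(x_i)]$ is the mean slope, a gain familiar from statistical linearization \citep{caughey1963}. The first term on the right of \eqref{eq:dom} is the stationary second moment under these gains. So when all agents replace their laws by their mean slopes, no agent's stationary mean square state or input increases. \hfill$\square$
\end{rem}

\subsection{Optimality among All Memoryless Strategies}

Time-varying laws keep the network away from stationarity, so the preceding argument no longer applies. We turn to diffusive networks.

\begin{ass}[Diffusive coupling and equal weights]\label{ass:diff}
We have $\bA\preceq0$ and $a_{ij}\ge0$ for $i\ne j$. Moreover, $\bQ=q\bI$ with $q>0$, and $\bR=\bI$.
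\end{ass}

For instance, $-\bA$ may be any weighted graph Laplacian plus a nonnegative diagonal matrix. A common control weight $\rho$ is handled by dividing the cost by $\rho$. We call the network \emph{vertex-transitive} if the permutation matrices that commute with $\bA$ act transitively on the agents.

\begin{thm}[All memoryless strategies]\label{thm:main}
Let Assumptions~\ref{ass:sym} and~\ref{ass:diff} hold, and suppose that
\begin{equation}\label{eq:two}
\max_ik_i^*\le2\min_ik_i^* .
\end{equation}
Then every strategy satisfies $J(\bv)\ge J^*$. Condition \eqref{eq:two} holds if the network is vertex-transitive. It also holds, on any graph, if $|a_{ii}|\le\sqrt{q/3}$ for all $i$.
\end{thm}

For the rest of this section we write $\bK=\bK^*$, $\bS=\bK-\bA$, $\bX=\bS^{-1}$, $\bC=q\bI+\bK^2$, and
\[
\kappa:=\max_ik_i,\qquad \bF:=\bC-\kappa^2\bI,\qquad \bB:=\bK\bX-\tfrac12\kappa^2\bX^2 .
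\]
We begin with the algebraic facts on which the two parts of the lower bound depend.

\begin{lem}[Properties of the best gains]\label{lem:alg}
All $k_i$ are positive, and \eqref{eq:two} holds in the two cases named in Theorem~\ref{thm:main}. Whenever \eqref{eq:two} holds,
\[
\bS\succeq\tfrac12\kappa\bI,\qquad \bF\succeq0,\qquad \|\bB+\tfrac12\bI\|\le1 .
\]
\end{lem}
\begin{proof}
Condition \eqref{eq:foc} reads $2k_iX_{ii}=[\bX\bC\bX]_{ii}$, so $k_i>0$. Let $\underline k:=\min_ik_i$ and $\theta:=\max_j(q+k_j^2)/k_j$. Then $\bC\preceq\theta\bK\preceq\theta\bS$, so $\bX\bC\bX\preceq\theta\bX$, and \eqref{eq:foc} gives $2\kappa\le\theta$. Hence $q\ge k_j(2\kappa-k_j)$ for some $j$. Since $k(2\kappa-k)$ increases on $[0,\kappa]$, we obtain
\begin{equation}\label{eq:q}
q+\underline k^2\ge2\kappa\underline k .
\end{equation}

On a vertex-transitive network all gains are equal, by the uniqueness in Lemma~\ref{lem:lin}. For the second case, insert $[\bX\bC\bX]_{ii}\ge(q+k_i^2)X_{ii}^2$ and $X_{ii}\ge1/S_{ii}$ into \eqref{eq:foc} to get $k_i^2+2k_i|a_{ii}|\ge q$. If all $|a_{ii}|\le\sqrt{q/3}$, this forces $q\le3\underline k^2$, and then \eqref{eq:q} gives $\kappa\le2\underline k$.

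Now assume \eqref{eq:two}. Then $\bS\succeq\bK\succeq\frac12\kappa\bI$, and \eqref{eq:q} gives $q+k_i^2\ge\kappa^2$, which is $\bF\succeq0$. Put $\bY:=\frac12\kappa\bX$, so that $0\prec\bY\preceq\bI$. Write $\bK=\frac14\kappa(3\bI+\bs\Theta)$, where $\|\bs\Theta\|\le1$. Then
\[
\bB+\tfrac12\bI=p(\bY)+\tfrac12\bs\Theta\bY,\qquad p(y):=\tfrac12(1-y)(1+4y).
\]
The inequality $|\bs a+\bs b|^2\le\frac43|\bs a|^2+4|\bs b|^2$ yields, for every $\bz\in\real^n$,
\[
\bigl|(\bB+\tfrac12\bI)\bz\bigr|^2\le\bz^T\bigl(\tfrac43p(\bY)^2+\bY^2\bigr)\bz\le|\bz|^2 .
\]
The last step holds because $1-y^2-\frac43p(y)^2=\frac23(1-y)(1-2y)^2(1+2y)\ge0$ on $[0,1]$.
\end{proof}

We assume \eqref{eq:two} from now on. Call a strategy \emph{$T$-regular} if
\[
v_i(t,y)=k_iy+\delta_i(t,y),\qquad \delta_i\in C_c^\infty\bigl((0,T)\times\real\bigr),
\]
with $\delta_i$ extended by zero. Such a strategy agrees with $\bK$ after time $T$, so $\E[\bx(t)\bx(t)^T]\to\bX$ exponentially fast. We write $\bdel$ for the vector with entries $\delta_i(t,x_i(t))$, and set
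\[
\bs\Delta(t):=\diag\bigl(\partial_y\delta_i(t,x_i(t))\bigr),\qquad \bD(t):=\E\bs\Delta(t).
\]
The excess cost splits as $c(t)-J^*=c_1(t)+c_2(t)$, where
\[
c_1(t):=\E[\bx^T\bF\bx]-\tr(\bF\bX),\qquad
c_2(t):=\E\bigl[\kappa^2|\bx|^2+2\bdel^T\bK\bx+|\bdel|^2\bigr]-\kappa^2\tr\bX .
\]
Below, $\Lambda$ denotes a constant that may change from line to line. It depends only on $\bA$, $q$, and the law of $\bx(0)$, and never on $T$ or the strategy. The first part is bounded using the signs of the couplings.

\begin{lem}[Variance bound]\label{lem:var}
Every $T$-regular strategy satisfies
\[
\int_0^\infty c_1(t)\dd t\ge-\int_0^T\tr\bigl(\bD(t)\bX\bF\bX\bigr)\dd t-\Lambda-\Lambda\int_0^Te^{-\kappa t}\|\bD(t)\|\dd t .
\]
\end{lem}
\begin{proof}
Let $\bs\Phi(t,\tau)$ be the transition matrix of the closed loop linearized along its trajectory:
\[
\partial_t\bs\Phi(t,\tau)=-\bigl(\bS+\bs\Delta(t)\bigr)\bs\Phi(t,\tau),\qquad\bs\Phi(\tau,\tau)=\bI .
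\]
The drift is smooth with bounded derivatives. Gaussian integration by parts \citep[Lemma~1.2.1 and Section~2.2]{nualart2006} therefore gives, for deterministic square integrable $\bs h$,
\[
\E\Bigl[x_i(t)\int_0^t\bs h(\tau)^T\mathrm d\bw(\tau)\Bigr]=\sqrt2\sum_j\int_0^th_j(\tau)\,\E\Phi_{ij}(t,\tau)\dd\tau .
\]
Choosing $h_j(\tau)=\E\Phi_{ij}(t,\tau)$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:bessel}
\E x_i(t)^2\ge2\sum_j\int_0^t\bigl(\E\Phi_{ij}(t,\tau)\bigr)^2\dd\tau .
\end{equation}

Next we use the convexity of positive systems in their diagonal entries \citep{colaneri2014}. Fix a trajectory, replace $\bs\Delta$ by $\epsilon\bs\Delta$, and expand $\bs\Phi$ by repeated variation of constants in the off-diagonal part of $\bA$. Since this part is nonnegative, each entry of $\bs\Phi$ is a sum of integrals, with nonnegative weights, of exponentials of affine functions of $\epsilon$. Each entry is thus convex in $\epsilon$, and its value at $\epsilon=1$ lies above its tangent at $\epsilon=0$. After taking expectations, we have the entrywise inequality
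\begin{equation}\label{eq:tangent}
\E\bs\Phi(t,\tau)\ge e^{-\bS(t-\tau)}-\int_\tau^te^{-\bS(t-r)}\bD(r)e^{-\bS(r-\tau)}\dd r .
\end{equation}
In \eqref{eq:bessel}, use $\alpha^2\ge2\alpha\beta-\beta^2$ with $\alpha=\E\Phi_{ij}(t,\tau)$ and $\beta=[e^{-\bS(t-\tau)}]_{ij}$. Because $\beta\ge0$, we may then substitute \eqref{eq:tangent}. With $\bX_t:=2\int_0^te^{-2\bS\tau}\dd\tau=\bX-\bX e^{-2\bS t}$, the result is
\[
\E x_i(t)^2\ge[\bX_t]_{ii}-2\int_0^t\bigl[e^{-\bS(t-r)}\bD(r)\bX_re^{-\bS(t-r)}\bigr]_{ii}\dd r .
\]

The matrix $\bF$ is diagonal and nonnegative. Multiply by $F_{ii}$, sum over $i$, subtract $\tr(\bF\bX)$, and integrate over $t\ge0$. With $\bP:=\int_0^\infty e^{-\bS t}\bF e^{-\bS t}\dd t$, this gives
\[
\int_0^\infty c_1(t)\dd t\ge-\tfrac12\tr(\bF\bX^2)-2\int_0^T\tr\bigl(\bD(r)\bX_r\bP\bigr)\dd r .
\]
From $\bS\bP+\bP\bS=\bF$ we get $\bX\bP+\bP\bX=\bX\bF\bX$, and so $2\tr(\bD\bX\bP)=\tr(\bD\bX\bF\bX)$. The claim follows since $\|\bX_r-\bX\|\le\|\bX\|e^{-\kappa r}$.
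\end{proof}

The second part contains the control energy. Here the difficulty is that an agent might save energy by using a steep law only where or when its state is small. Entropy dissipation limits this effect.

\begin{lem}[Entropy bound]\label{lem:ent}
Every $T$-regular strategy satisfies
\begin{align}
\int_0^\infty c_2(t)\dd t&\ge2\int_0^T\tr\bigl(\bD(t)\bB\bigr)\dd t-\Lambda,\label{eq:ent1}\\
\int_0^Te^{-\kappa t}\|\bD(t)\|\dd t&\le\Lambda+\Lambda\int_0^Te^{-\kappa t}c(t)\dd t .\label{eq:ent2}
\end{align}
\end{lem}
\begin{proof}
The initial state is Gaussian and $\bdel$ is smooth with bounded derivatives. So $\bx(t)$ has a smooth, positive, rapidly decaying density $p_t$ with finite Fisher information. Define
\[
\bsc:=-\nabla\log p_t(\bx),\qquad\bsig:=\bsc-\bS\bx,
\]
and let $H(t)\ge0$ be the relative entropy of $p_t$ with respect to the density $\gamma$ of $\mathcal N(0,\bX)$. Note that $H(0)<\infty$ and $\nabla\log(p_t/\gamma)=-\bsig$. The Fokker--Planck equation reads $\partial_tp_t=\operatorname{div}(p_t(\bdel-\bsig))$. Integration by parts gives the usual dissipation identity
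\begin{equation}\label{eq:H}
\dot H=\E[\bdel^T\bsig]-\E|\bsig|^2 .
\end{equation}
Since $\delta_i$ depends on $x_i$ alone, integration by parts also gives
\begin{equation}\label{eq:stein}
\E[\bsc\,\bdel^T]=\bD .
\end{equation}

Let $V(t):=\frac12\kappa^2\E[\bx^T\bX\bx]$. By It\^o's formula,
$\dot V=\kappa^2\bigl(\tr\bX-\E|\bx|^2-\E[\bdel^T\bX\bx]\bigr)$. Therefore
\begin{align*}
c_2+\dot V
&=\E\bigl[|\bdel|^2+2\bdel^T(\bK-\tfrac12\kappa^2\bX)\bx\bigr]\\
&=2\tr(\bD\bB)+\E\bigl[|\bdel|^2-2\bdel^T\bB\bsig\bigr]\\
&=2\tr(\bD\bB)+\dot H+\E\bigl[|\bdel|^2-2\bdel^T(\bB+\tfrac12\bI)\bsig+|\bsig|^2\bigr].
\end{align*}
The second equality uses $\bx=\bX(\bsc-\bsig)$ and \eqref{eq:stein}, and the third uses \eqref{eq:H}. The last expectation is nonnegative, because $\|\bB+\frac12\bI\|\le1$. Integrating over $t\ge0$ gives \eqref{eq:ent1}, since $H\ge0$, $V(0)\ge0$, and $V(t)\to\frac12\kappa^2\tr\bX^2$.

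For \eqref{eq:ent2}, observe that \eqref{eq:H} implies $\E|\bsig|^2\le\E|\bdel|^2-2\dot H$. Multiplying by $e^{-\kappa t}$, integrating by parts, and using $H\ge0$, we get
\[
\int_0^Te^{-\kappa t}\E|\bsig|^2\dd t\le2H(0)+\int_0^Te^{-\kappa t}\E|\bdel|^2\dd t .
\]
By \eqref{eq:stein}, $\|\bD\|\le\Lambda\E[|\bdel|^2+|\bsig|^2+|\bx|^2]$. Since $\E[|\bdel|^2+|\bx|^2]\le\Lambda c(t)$, the claim follows.
\end{proof}

The two bounds now combine to give the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two sufficient conditions for \eqref{eq:two} were proved in Lemma~\ref{lem:alg}. Consider first a $T$-regular strategy. By \eqref{eq:foc}, the matrix
\[
2\bB-\bX\bF\bX=2\bK\bX-\bX\bC\bX
\]
has zero diagonal. Since $\bD$ is diagonal, the trace terms in Lemma~\ref{lem:var} and \eqref{eq:ent1} cancel when we add the two bounds. Together with \eqref{eq:ent2}, this yields
\[
\int_0^\infty\bigl(c(t)-J^*\bigr)\dd t\ge-\Lambda-\Lambda\int_0^Te^{-\kappa t}c(t)\dd t .
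\]
For $t\ge T$ the closed loop is linear, and
\[
c(t)-J^*=\tr\Bigl(\bC e^{-\bS(t-T)}\bigl(\E[\bx(T)\bx(T)^T]-\bX\bigr)e^{-\bS(t-T)}\Bigr).
\]
The integral of this expression over $[T,\infty)$ is at most $\Lambda\E|\bx(T)|^2$. Hence
\begin{equation}\label{eq:finite}
\int_0^Tc(t)\dd t+\Lambda\Bigl(1+\E|\bx(T)|^2+\int_0^Te^{-\kappa t}c(t)\dd t\Bigr)\ge TJ^* .
\end{equation}

Now let $\bv$ be any strategy. Cutting off and mollifying $v_i(t,y)-k_iy$ produces $T$-regular strategies that satisfy the hypotheses of Lemma~\ref{lem:approx}. As $\Lambda$ does not depend on the strategy, \eqref{eq:finite} holds for $\bv$ and every $T$.

Suppose that $J(\bv)<\infty$, since otherwise there is nothing to prove. Then $\int_0^Tc(t)\dd t=O(T)$. Thus $\int_0^\infty e^{-\kappa t}c(t)\dd t$ is finite, and $\E|\bx(T_l)|^2$ is bounded along some sequence $T_l\to\infty$. Dividing \eqref{eq:finite} by $T_l$ and letting $l\to\infty$ gives $J(\bv)\ge J^*$.
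\end{proof}

\begin{rem}[Shared randomness]
Inequality \eqref{eq:finite} is affine in the law of the trajectory, so it can be averaged over a random choice of strategy. Theorem~\ref{thm:main} therefore remains true if the agents coordinate through a common random seed that is independent of $\bx(0)$ and $\bw$. \hfill$\square$
\end{rem}

\begin{rem}[The information constraint is active]
Under Assumption~\ref{ass:diff}, the unique optimal centralized gain is $\bs G=\bA+(\bA^2+q\bI)^{1/2}$. Since $\bA=\frac12(\bs G-q\bs G^{-1})$, this gain is diagonal only if $\bA$ is. So $J^*$ strictly exceeds the centralized optimum as soon as the network has an edge. \hfill$\square$
\end{rem}

\section{Networks Where Constant Gains Are Far from Optimal}\label{sec:gap}

The next result shows that symmetry cannot be dropped from Theorem~\ref{thm:static}, and that symmetry alone does not give the conclusion of Theorem~\ref{thm:main}.

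\begin{thm}[Unbounded gaps]\label{thm:gap}
For every $N>0$, the following exist.
\begin{itemize}
\item[(i)] A nonsymmetric Hurwitz matrix $\bA\in\real^{4\times4}$, weights $\bQ=\bI$ and diagonal $\bR\succ0$, and a smooth time-invariant strategy with $N\,J(\bv)<\inf_{\bK}J(\bK)$.
\item[(ii)] A symmetric negative definite matrix $\bA\in\real^{3\times3}$, diagonal weights $\bQ,\bR\succ0$, and a strategy $v_i(t,y)=k_i(t)y$ with bounded periodic gains such that $N\,J(\bv)<J^*$.
\end{itemize}
\end{thm}

\subsection{Nonlinear Laws on a Nonsymmetric Network}

A rapidly oscillating force slows down a diffusing particle \citep{lifson1962}. An agent can use this effect to change its own time constant, which a gain cannot do. We quantify it with the standard correctors of periodic homogenization \citep{pavliotis2008}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
For $b\ge1$ and a small $\eta>0$ chosen below, let
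\[
\bA=\begin{bmatrix}-1&0&0&0\\2b&-1&0&0\\b&0&-1&0\\0&b&-b&-1\end{bmatrix},\qquad
\bQ=\bI,\qquad\bR=\diag(b^4,\eta,b^4,b^4).
\]

\emph{Constant gains.} A finite cost requires $\lambda_j:=1+k_j>0$ for all $j$. The noise $w_j$ alone contributes $1/\lambda_j$ to the stationary variance of $x_j$. So if $k_j>1$ for some $j\ne2$, the cost is at least $b^4k_j^2/(1+k_j)\ge b^4/2$. Otherwise $\lambda_1,\lambda_3,\lambda_4\le2$. The transfer function from the first noise to $x_4$ is
\[
G(z)=\frac{\sqrt2\,b^2(z+2\lambda_3-\lambda_2)}{(z+\lambda_1)(z+\lambda_2)(z+\lambda_3)(z+\lambda_4)} .
\]
For imaginary $z$ with $1\le|z|\le2$, we have $|z+\lambda_j|^2\le8$ for $j\ne2$, and
\[
|z+\lambda_2|=|z-\lambda_2|\le|z+2\lambda_3-\lambda_2|+4\le5|z+2\lambda_3-\lambda_2| .
\]
Thus $|G(z)|^2\ge b^4/6400$ on this band, and the variance of $x_4$ is at least $b^4/(6400\pi)$. In both cases $J(\bK)\ge10^{-5}b^4$, whatever the value of $\eta$.

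\emph{A nonlinear law.} Write $\langle\cdot\rangle$ for the average over $[0,1]$. Choose a smooth $1$-periodic $\psi$ with $\langle e^\psi\rangle\langle e^{-\psi}\rangle=2$, for example a suitable multiple of $\sin2\pi y$. Let $g:=e^\psi/\langle e^\psi\rangle$. There are smooth periodic functions $\chi_1,\chi_2$ with
\[
\chi_1'=g-1,\qquad\chi_2''-\psi'\chi_2'=g-\tfrac12,
\]
because $\langle g-1\rangle=0$ and $\langle(g-\frac12)e^{-\psi}\rangle=0$. For $\epsilon\in(0,1]$, set
\[
v_2(y)=y+\epsilon^{-1}\psi'(y/\epsilon),\qquad v_1=v_3=v_4=0 .
\]
In what follows, periodic functions are evaluated at $x_2/\epsilon$, and $f:=2bx_1-2x_2$. Then
$\mathrm dx_2=(f-\psi'/\epsilon)\dd t+\sqrt2\dd w_2$. Since $g'=\psi'g$, the process $\xi:=x_2+\epsilon\chi_1$ satisfies
\[
\mathrm d\xi=gf\dd t+\sqrt2\,g\dd w_2 .
\]
Here $f=2bx_1-2\xi+O(\epsilon)$, and $g$ lies between two positive constants. It\^o's formula for $\xi^4$ therefore bounds $\E x_2^4$, and hence $\E|\bx|^4$, uniformly in $t$ and $\epsilon$.

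Let $\zeta:=\xi-\epsilon^2\chi_2f-x_3$, and let $O_b$ allow constants that depend on $b$. By the equation for $\chi_2$, the drift of $\epsilon^2\chi_2f$ is $(g-\frac12)f+O_b(\epsilon)(1+|\bx|^2)$. Also, $\frac12f-(bx_1-x_3)=x_3-x_2$. Hence
\[
\mathrm d\zeta=\bigl(-\zeta+O_b(\epsilon)(1+|\bx|^2)\bigr)\dd t+\sqrt2\,(g\dd w_2-\mathrm dw_3)+O_b(\epsilon)(1+|\bx|)\dd\bw .
\]
It follows that $\frac{\mathrm d}{\mathrm dt}\E\zeta^2\le-2\E\zeta^2+2\max g^2+2+O_b(\epsilon)$. Fixing $\epsilon$ small enough, we get
\[
\limsup_{t\to\infty}\E(x_2-x_3)^2\le\max g^2+2 .
\]
The equations for $x_1$, $x_3$, and $x_4$ now give $\limsup_t\E|\bx|^2\le C_0b^2$, with $C_0$ independent of $b$. Since $\E u_2^2$ is bounded in time, a small $\eta$ gives $J(\bv)\le C_0b^2+1$. Taking $b$ large completes the proof.
\end{proof}

\subsection{Periodic Gains on a Symmetric Network}

In the next example, two agents relay a measurement around a cycle whose couplings have a negative product. This gives the third agent negative feedback without any effort of its own.

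\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
For $m\in(0,1]$ and a small $\eta>0$ chosen below, let
\[
\bA=\begin{bmatrix}-2/m&-1&1\\-1&-2/m&1\\1&1&-m\end{bmatrix},\qquad
\bQ=\diag(\eta,\eta,1),\qquad\bR=\diag(\eta,\eta,m^{-2}).
\]
The leading $2\times2$ block of $-\bA$ is positive definite, with Schur complement $m-2m/(2+m)>0$. So $\bA\prec0$. For stabilizing constant gains, $[(\bK-\bA)^{-1}]_{33}\ge1/(m+k_3)$, and thus
\[
J^*\ge\inf_{k_3>-m}\frac{1+k_3^2/m^2}{m+k_3}\ge\frac1{2m} .
\]

We keep $k_3\equiv0$. Agent $i\in\{1,2\}$ can perform either of the following operations during an interval $[0,\tau]$, while the other gains are zero.

\emph{Erase.} Take $k_i=\tau^{-2}$. As $\tau\to0$, the transition matrix tends to $\bI-\be_i\be_i^T$.

\emph{Send with strength $\beta>0$.} For $\tau<\beta$, take $k_i=-\dot\theta/\theta$, where $\theta\ge1$ is smooth, $\theta(0)=\theta(\tau)=1$, and $\int_0^\tau\theta\dd t=\beta$. Replace the coordinate $x_i$ by $x_i/\theta$. The state matrix becomes $\theta(t)\bs N_i+O(1)$, where $\bs N_i:=\sum_{j\ne i}a_{ji}\be_j\be_i^T$, and the noise coefficients stay bounded. Since $\bs N_i^2=0$, the transition matrix tends to $e^{\beta\bs N_i}=\bI+\beta\bs N_i$.

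In both operations, the added noise covariance tends to zero. Throughout the interval, $\E x_3^2$ is at most a constant independent of $\tau$ times one plus the initial value of $\E|\bx|^2$.

Now erase $x_2$, let agent $1$ send with strength $1$, let agent $2$ send with strength $2$, and erase $x_1$ and $x_2$. In the limit $\tau\to0$, these steps act as
\[
(x_1,x_2,x_3)\mapsto(x_1,0,x_3)\mapsto(x_1,-x_1,x_3+x_1)\mapsto(3x_1,-x_1,x_3-x_1)\mapsto(0,0,x_3-x_1).
\]
One period of our strategy consists of zero gains for a time $h$, followed by this sequence. In the limit $\tau\to0$, the state at the start of each period after the first is $(0,0,x_3)$, and a period maps
\[
x_3\mapsto\bigl(1-(1+m)h+O(h^2)\bigr)x_3+\omega .
\]
Here $\omega$ is an independent centered Gaussian variable of variance $4h+O(h^2)$. For small $h$, the limiting period map therefore has spectral radius below one, and the long-run average of $\E x_3^2$ is $2/(1+m)+O(h)<2$.

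Fix such an $h$. The spectral radius and the solution of the discrete Lyapunov equation depend continuously on the period map and its noise covariance. Both properties thus persist for some $\tau>0$. The resulting gains are bounded and $\E|\bx|^2$ is bounded in time, so a small $\eta$ gives $J(\bv)\le3$. Taking $m<1/(6N)$ completes the proof.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conclusion}

We have studied memoryless local control of linear networks under isotropic white noise. Symmetry of the state matrix makes constant linear gains optimal among time-invariant laws. On undirected diffusive networks with equal weights, they are also optimal among time-varying and randomized laws whenever the best gains are within a factor of two of one another, and in particular on all vertex-transitive networks. In these settings, a designer or a learning algorithm need only solve a convex problem in $n$ gains. We do not know whether condition \eqref{eq:two} and the equal weights can be removed for diffusive networks. The example in Theorem~\ref{thm:gap}(ii) does not decide this, because its couplings have mixed signs. Agents with vector states and controllers with memory are also not covered.

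\end{document}
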